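\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\wh}{\widehat}
\newcommand{\trans}{^{\mathrm{T}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Sure Screening Property for\\[4pt]
Model-Free Conditional Feature Screening}\\
\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When the effects of predictors change with an exposure variable, features can be screened by their conditional correlations with indicators of the response. Zhou, Liu, Hao and Zhu (2018) introduced this procedure, and their main theorem is its sure screening property. We give a short proof with a smaller failure probability. The squared correlation is expressed through two least squares problems, whose minima are stable under small changes of five moments. No uniform convergence of kernel estimators is needed, and no estimated denominator has to be bounded from below. A nondegeneracy condition that the original proof uses tacitly is stated in a weaker form, and an example shows that it cannot simply be omitted. Ranking consistency follows from the same estimate.

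\medskip
\noindent{\bf KEY WORDS:} conditional correlation; least squares; ranking consistency; sure screening property.
\end{abstract}

\section{Introduction}

In many data sets the predictors far outnumber the observations, and it is customary to discard most of them by a marginal score before fitting a model. Such a step is safe if it keeps every active predictor with probability tending to one. \citet{fanlv} called this the sure screening property and proved it for Pearson correlation in linear models. Scores that require no regression model were later given by \citet{zhu2011} and \citet{li2012}.

A marginal score can overlook a predictor whose effect changes with an exposure variable, such as age. For varying coefficient models, \citet{liu2014} therefore used a kernel estimate of conditional correlation. \citet{zhou} replaced the response by its indicators and obtained a model-free procedure, C-SIRS. Their proof of sure screening, the only one we know of, rests on six lemmas. It truncates the predictors, bounds the kernel estimators uniformly by empirical process inequalities \citep{zhu1993,zhufang}, and passes these bounds through products and quotients as in \citet{liu2014}. The quotient step needs a denominator bounded away from zero. However, the denominator contains the variance of the indicator, which tends to zero in both tails of the response, so this step is incomplete. For a related score, \citet[condition (D2)]{xia} assumes a positive lower bound on such variances.

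We avoid the quotient. A squared correlation with an indicator is the fraction of variance explained by fitting two group means. This classical identity also underlies screening by decision stumps \citep{kt}; see \citet{hm} for the general link between correlation ranking and least squares. The mean of a very small group is unstable, but the residual sum of squares is stable. To prove this we clip the fitted means at a logarithmic level, a familiar device in nonparametric regression \citep{gkkw}. What remains is one Chernoff bound at the sample points and the bounded differences inequality of \citet{mcd}.

Section 2 recalls the procedure and states the theorems. Section 3 examines the nondegeneracy condition, and Section 4 comments on the argument. Complete proofs are in the Appendix; the main theorem is proved in Appendix B, which does not use Appendices A and C.

\section{Conditional Sure Independence Ranking and Screening}

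\subsection{Some Preliminaries}

Let $(\x_i,Y_i,u_i)$, $i=1,\ldots,n$, be independent copies of $(\x,Y,u)$, where $\x=(X_1,\ldots,X_p)\trans$ and the exposure $u$ has density $f$ on a fixed interval $\bbU$. Both $p$ and the joint law may depend on $n$. The active set $\calA$ consists of those $k$ for which the law of $Y$ given $(\x,u)$ depends on $X_k$. Put $\sigma_k^2(u)=\var(X_k\mid u)$ and
\[
\Omega_k(u,y)=\corr\{X_k,I(Y\le y)\mid u\},\qquad
\omega_k=E\{\Omega_k^2(u,\widetilde Y)\},
\]
where $\widetilde Y$ has the law of $Y$ and is independent of $u$.

Given a kernel $K$ and a bandwidth $h$, write $K_h(t)=K(t/h)/h$. The Nadaraya--Watson estimate $\wh\Omega_k(t,y)$ is the sample correlation of $X_{ik}$ and $I(Y_i\le y)$ with weights proportional to $K_h(u_i-t)$. The C-SIRS score is
\[
\wh\omega_k=n^{-2}\sum_{j=1}^n\sum_{l=1}^n\wh\Omega_k^2(u_j,Y_l).
\]
An undefined correlation is taken to be zero. Some convention is needed, because the indicator is constant in the sample when $Y_l$ is the largest response.

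There are two selection rules:
\[
\wh\calA=\{k:\wh\omega_k\ge cn^{-\gamma}\},\qquad
\wh\calA_d=\{k:\wh\omega_k\text{ is among the $d$ largest scores}\}.
\]
\citet{zhou} describe the second rule, while their proof concerns the first. We treat both. The second requires a lower bound on $d$, since it must fail when $d<|\calA|$.

\subsection{Theoretical Properties}

The theorems are numbered as in \citet{zhou}. The first concerns the population scores and is used only for ranking. As in its original proof, the predictors in its conditions are standardized given $u$. Thus let $\z$ have entries $\{X_k-E(X_k\mid u)\}/\sigma_k(u)$, and put
\[
\Sigma=\cov(\z_\calA\mid u),\quad
\Gamma=\cov(\z_{\calA^c},\z_\calA\trans\mid u),\quad
Z=\beta\trans(u)\z_\calA,\quad
\Omega_\calA=(\Omega_k)_{k\in\calA},
\]
where $\Sigma$ is nonsingular and $\beta(u)$ holds the index coefficients.
\begin{enumerate}
\item[(A1)] $E(\z\mid Z,u)=\cov(\z,\z_\calA\trans\mid u)\,\beta(u)\{\cov(Z\mid u)\}^{-1}Z$.
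\item[(A2)] $\displaystyle\liminf_{n\to\infty}\Big[\min_{k\in\calA}\omega_k-E\big\{\lambda_{\max}(\Gamma\trans\Gamma)\,\|\Omega_\calA(u,\widetilde Y)\|^2/\lambda_{\min}^2(\Sigma)\big\}\Big]>0$.
\item[(A3)] Given $(Z,u)$, the vector $\z$ is independent of $Y$.
\end{enumerate}

\begin{theo}\label{th1}
Under (A1)--(A3), $\ \liminf_{n\to\infty}(\min_{k\in\calA}\omega_k-\max_{k\in\calA^c}\omega_k)>0$.
\end{theo}

In the next conditions, $M_K$, $L$ and $s_0$ are positive constants that do not depend on $n$, $k$, $u$ or $y$. Write $g_\phi(u)=f(u)E(\phi\mid u)$.
\begin{enumerate}
\item[(C1)] {\it (The Kernel Function)} $K$ is a symmetric probability density on $[-1,1]$, and $K\le M_K$.
\item[(C2)] {\it (The Density)} $f\le L$.
\item[(C3)] {\it (The Smoothness)} $g_\phi$ is $L$-Lipschitz on $\bbU$ when $\phi$ is any of $1$, $X_k$, $X_k^2$, $I(Y\le y)$ and $X_kI(Y\le y)$.
\item[(C4)] {\it (The Bandwidth)} $h\asymp n^{-\theta}$, where $1/8<\theta<1/4$.
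\item[(C5)] {\it (The Moment Condition)} $E\{\exp(s_0X_k^2)\mid u\}\le L$.
\item[(C6)] {\it (The Nondegeneracy)} $\int_\bbU\sigma_k^{-2}(t)\,dt\le L$.
\end{enumerate}

Conditions (C1)--(C5) follow from the conditions of \citet{zhou} in the form that their proof uses, namely with uniform constants and with $h$ of exact order $n^{-\theta}$. They take $K$ to be a symmetric density of order $m$, with $(4m)^{-1}<\theta<1/4$. A symmetric density has zero first moment and positive second moment, so $m=2$ and (C4) is their entire range. Their smoothness condition then makes $f'$ and $g_\phi'$ Lipschitz. On a fixed interval, a density with a Lipschitz derivative is bounded, and a bounded function with a Lipschitz derivative is Lipschitz. As $E(\phi\mid u)$ is bounded by (C5), this gives (C2) and (C3).

Condition (C6) is not in their list, but their quotient step requires more, namely that $f^2\sigma_k^2$ be bounded away from zero. Together with (C2) this implies (C6), because the integral is then $E[1/\{f(u)\sigma_k^2(u)\}]$. Example 1 below shows that the theorem is false if no such condition is imposed.

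\begin{theo}[Sure Screening Property]\label{th2}
Assume (C1)--(C6). Let $c>0$ and $0<\gamma\le1/4-\theta$, and suppose that $\min_{k\in\calA}\omega_k\ge2cn^{-\gamma}$. Then
\begin{equation}\label{sure}
\Pr(\calA\subseteq\wh\calA)\ge1-O\{n^2|\calA|\exp(-nh^3)\}.
\end{equation}
If $d\ge|\{k:\omega_k\ge cn^{-\gamma}\}|$, then also
\begin{equation}\label{topd}
\Pr(\calA\subseteq\wh\calA_d)\ge1-O\{n^2p\exp(-nh^3)\}.
\end{equation}
In particular, if $n^3p\exp(-c'n^{1/2-2\gamma-2\theta})\to0$ for some $c'>0$, then both probabilities are at least
\begin{equation}\label{orig}
1-O\{n^3|\calA|\exp(-c'n^{1/2-2\gamma-2\theta})\}.
\end{equation}
\end{theo}

The bound \eqref{orig} is the one stated by \citet{zhou}. The exponent $nh^3\asymp n^{1-3\theta}$ is of larger order throughout the range (C4), since
\begin{equation}\label{exps}
1-3\theta>1/4>1/2-2\theta .
\end{equation}

\begin{theo}[Ranking Consistency]\label{th3}
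Under (A1)--(A3) and (C1)--(C6), if $\log p=o(n^{1-3\theta})$, then
\[
\liminf_{n\to\infty}\Big(\min_{k\in\calA}\wh\omega_k-\max_{k\in\calA^c}\wh\omega_k\Big)>0\quad\text{almost surely}.
\]
\end{theo}

By \eqref{exps}, this covers the original growth condition $n^3p\exp(-c'n^{1/2-2\theta})\to0$.

\section{Examples}

\noindent{\bf Example 1.} Condition (C6) cannot be omitted. Let $p=n$, let $u$ be uniform on $[0,1]$, and let $X_1,\ldots,X_p$ be Bernoulli variables with mean $n^{-3}$, independent of each other and of $u$. Set $Y=X_{k_0}$. All conditional moments are bounded and constant in $u$, so every smoothness and moment condition of \citet{zhou} holds. Moreover, $\calA=\{k_0\}$ and $\omega_{k_0}=1-n^{-3}$. Yet with probability at least $1-1/n$, all predictors and responses in the sample are zero, and $\wh\calA$ is empty. On that event the data do not depend on $k_0$. Hence any rule that keeps at most $p/2$ predictors has, for some $k_0$, success probability at most $1/2+1/n$.

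\medskip
\noindent{\bf Example 2.} For a fixed model, \eqref{sure} holds without (C6). Suppose that $\calA$ and the law of $(\x_\calA,Y,u)$ do not change with $n$, and that $\sigma_k(u)>0$ almost surely for $k\in\calA$. The estimate \eqref{conc} below uses only (C1)--(C5), and its error term $E\psi_k(u)+2h$ tends to zero by dominated convergence. Each active $\omega_k$ is now a positive constant, so a union bound gives \eqref{sure}.

\section{A Brief Discussion}

The proof compares two least squares minima instead of two quotients of moments. Neither the variance of the indicator nor the estimated density appears in a denominator. The only divisor is the population quantity $f(u)\sigma_k^2(u)$, and its first factor cancels on averaging over $u$. Thus $f$ may approach zero, and the response may be discrete or continuous. The least squares comparison does use $K\ge0$. Signed kernels, which the original density assumption also excludes, are not covered.

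\section*{Appendix: Proof of Theorems}

\subsection*{Appendix A: Proof of Theorem \ref{th1}}

This is a shortened form of the calculation in \citet{zhu2011} and \citet{zhou}. By (A3), $E\{\z I(Y\le y)\mid u\}=E\{E(\z\mid Z,u)I(Y\le y)\mid u\}$. By (A1), the vector $(\Omega_1,\ldots,\Omega_p)\trans$ therefore equals $\cov(\z,\z_\calA\trans\mid u)\,\mathbf b$ for some $\mathbf b=\mathbf b(u,y)$. That is, $\Omega_\calA=\Sigma\mathbf b$ and $\Omega_{\calA^c}=\Gamma\mathbf b$. For $k\in\calA^c$ it follows that
\[
\Omega_k^2\le\|\Gamma\mathbf b\|^2\le\lambda_{\max}(\Gamma\trans\Gamma)\,\|\Omega_\calA\|^2/\lambda_{\min}^2(\Sigma).
\]
Take expectations at $(u,\widetilde Y)$ and apply (A2). \qed

\subsection*{Appendix B: Proof of Theorem \ref{th2}}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Fix $k$, and write $X=X_k$ and $I=I(Y\le y)$. For a finite measure $\mu$ on the $(X,Y)$-plane, put $\mu\phi=\int\phi\,d\mu$. When $\mu X^2<\infty$, define
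\[
V(\mu)=\min_a\mu(X-a)^2,\qquad
W(\mu)=\min_{a,b}\mu\{X-aI-b(1-I)\}^2 .
\]
Let $r(\mu)\in[0,1]$ be the squared correlation of $X$ and $I$ under $\mu$, normalized to have mass one. Simple linear regression of $X$ on $I$ gives
\begin{equation}\label{anova}
W(\mu)=\{1-r(\mu)\}V(\mu).
\end{equation}
This remains true when the correlation is undefined and $r(\mu)=0$, because then $W(\mu)=V(\mu)$.

\begin{lemma}\label{stable}
Let $T\ge1$ and $\tau=(|X|-T)_+^2$. Suppose that two such measures satisfy $\mu\tau\le\delta$, $\nu\tau\le\delta$, and $|\nu\phi-\mu\phi|\le\delta$ for $\phi\in\{1,X,X^2,I,XI\}$. Then
\[
V(\mu)\,|r(\nu)-r(\mu)|\le20T^2\delta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{stable}]
Let $q$ equal the $\mu$-mean of $X$ on each of the groups $\{I=1\}$ and $\{I=0\}$, with $q=0$ on a group of mass zero. Clip $q$ to $[-T,T]$ to obtain $q_T=aI+b(1-I)$. By Pythagoras' theorem, and then Jensen's inequality within each group,
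\[
\mu(X-q_T)^2=W(\mu)+\mu(|q|-T)_+^2\le W(\mu)+\mu\tau .
\]
Since $|a|,|b|\le T$, the coefficients in
\[
(X-q_T)^2=X^2-2bX-2(a-b)XI+b^2+(a^2-b^2)I
\]
have absolute sum at most $9T^2$. Hence $W(\nu)\le\nu(X-q_T)^2\le W(\mu)+10T^2\delta$. By symmetry, $|W(\nu)-W(\mu)|\le10T^2\delta$. The same argument with a single group gives $|V(\nu)-V(\mu)|\le10T^2\delta$. Finally, \eqref{anova} yields
\[
V(\mu)\{r(\nu)-r(\mu)\}=W(\mu)-W(\nu)+\{1-r(\nu)\}\{V(\nu)-V(\mu)\}.\qedhere
\]
\end{proof}

From now on $n$ is large, and $C$ denotes constants that depend only on the constants in the conditions. Take $T=\log(1/h)$. Since $s_+^2\le e^s$, we have $\tau\le he^{|X|}$, so (C2) and (C5) give
\begin{equation}\label{tail}
0\le g_\tau\le Ch .
\end{equation}
For $t\in\bbU$, define measures $\wh\mu_t$ and $\mu_t$ by
\[
\wh\mu_t\phi=\frac1n\sum_{i=1}^nK_h(u_i-t)\,\phi(X_{ik},Y_i),\qquad
\mu_t\phi=g_\phi(t)\int_\bbU K_h(v-t)\,dv .
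\]
The last integral lies in $[1/2,1]$, because $K$ is symmetric and $\bbU$ contains $[t-h,t]$ or $[t,t+h]$. Thus, when $f(t)>0$, the measure $\mu_t$ is a positive multiple of the conditional law given $u=t$, and
\begin{equation}\label{dict}
r(\wh\mu_t)=\wh\Omega_k^2(t,y),\qquad r(\mu_t)=\Omega_k^2(t,y),\qquad V(\mu_t)\ge f(t)\sigma_k^2(t)/2 .
\end{equation}

\begin{lemma}\label{chernoff}
Assume (C1)--(C5). For any indices $j,l$ and any $\phi\in\{1,X,X^2,I,XI,\tau\}$, with $y=Y_l$,
\[
\Pr(|\wh\mu_{u_j}\phi-\mu_{u_j}\phi|>Ch)\le C\exp(-nh^3).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{chernoff}]
First let $t$ and $y$ be nonrandom, and put $\xi_i=K\{(u_i-t)/h\}\phi(X_{ik},Y_i)$. By (C3), or by \eqref{tail} when $\phi=\tau$,
\[
|E\xi_i-h\mu_t\phi|=h\Big|\int_\bbU K_h(v-t)\{g_\phi(v)-g_\phi(t)\}\,dv\Big|\le Ch^2 .
\]
Also $|\xi_i|\le M_K(1+X_{ik}^2)I(|u_i-t|\le h)$, so $E(\xi_i^2e^{h|\xi_i|})\le Ch$ by (C2) and (C5). The inequality $e^s\le1+s+s^2e^{|s|}$ now gives $Ee^{\pm h\xi_i}\le\exp(\pm hE\xi_i+Ch^3)$. Hence, with a constant $C_1$ free of $t$ and $y$,
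\begin{equation}\label{mgf}
E\exp\{\pm h(\xi_i-h\mu_t\phi)\}\le\exp(C_1h^3).
\end{equation}
Now take $(t,y)=(u_j,Y_l)$. Given observations $j$ and $l$, the other $\xi_i$ are independent and satisfy \eqref{mgf}. For $i\in\{j,l\}$ we use $h|\xi_i-h\mu_t\phi|\le Ch(1+X_{ik}^2)\le1+s_0X_{ik}^2$ and (C5). Multiplying over $i$, we obtain
\[
E\exp\{\pm nh^2(\wh\mu_{u_j}\phi-\mu_{u_j}\phi)\}\le(eL)^2\exp(C_1nh^3).
\]
Markov's inequality, at the deviation $(C_1+1)h$, gives the claim.
\end{proof}

We also use the bounded differences inequality \citep{mcd}. If $S$ is a function of $n$ independent observations, and replacing any one of them changes $S$ by at most $B$, then $\Pr(S-ES>\varepsilon)\le\exp\{-2\varepsilon^2/(nB^2)\}$ for every $\varepsilon>0$.

\begin{proof}[Proof of Theorem \ref{th2}]
{\bf Step 1.} We bound the error of one score. Outside an event of probability at most $Cn^2\exp(-nh^3)$, all $6n^2$ deviations in Lemma \ref{chernoff} are at most $Ch$. In view of \eqref{tail}, Lemma \ref{stable} then applies to $\mu_{u_j}$ and $\wh\mu_{u_j}$ with $\delta=Ch$. By \eqref{dict}, for all $j$ and $l$,
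\[
|\wh\Omega_k^2(u_j,Y_l)-\Omega_k^2(u_j,Y_l)|\le\psi_k(u_j),\qquad
\psi_k(t)=\min\Big\{1,\frac{ChT^2}{f(t)\sigma_k^2(t)}\Big\}.
\]
Consequently $\pm\wh\omega_k\le S_\pm$, where
\[
S_\pm=n^{-2}\sum_{j,l}\{\psi_k(u_j)\pm\Omega_k^2(u_j,Y_l)\}.
\]
As $u_j$ and $Y_l$ are independent for $j\ne l$, we have $ES_\pm\le E\psi_k(u)\pm\omega_k+1/n$. Replacing one observation changes at most $2n$ summands, each by at most $2$. Taking $B=4/n$ gives $\Pr(S_\pm-ES_\pm>h)\le\exp(-nh^2/8)\le\exp(-nh^3)$. Since $1/n\le h$, we conclude that
\begin{equation}\label{conc}
\Pr\{|\wh\omega_k-\omega_k|>E\psi_k(u)+2h\}\le Cn^2\exp(-nh^3).
\end{equation}
By (C6), $E\psi_k(u)\le ChT^2\int_\bbU\sigma_k^{-2}(t)\,dt\le CLhT^2$. Therefore, uniformly in $k$,
\begin{equation}\label{key}
\Pr\{|\wh\omega_k-\omega_k|>Ch\log^2(1/h)\}\le Cn^2\exp(-nh^3).
\end{equation}

\noindent{\bf Step 2.} The rest is the usual union bound. Since $\gamma\le1/4-\theta<\theta$, we have $Ch\log^2(1/h)<cn^{-\gamma}/2$ for large $n$. Summing \eqref{key} over $k\in\calA$ gives \eqref{sure}. If all $p$ errors are less than $cn^{-\gamma}/2$, the set $\{k:\wh\omega_k>3cn^{-\gamma}/2\}$ contains $\calA$ and has at most $d$ elements, so it lies in $\wh\calA_d$. This gives \eqref{topd}.

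Finally, put $\alpha=1/2-2\gamma-2\theta$. Under the growth condition on $p$, \eqref{exps} shows that for large $n$
\[
n^2p\exp(-nh^3)\le\exp(c'n^\alpha-nh^3)\le\exp(-c'n^\alpha).
\]
This proves \eqref{orig}, the case of empty $\calA$ being trivial.
\end{proof}

\subsection*{Appendix C: Proof of Theorem \ref{th3}}

If $\log p=o(n^{1-3\theta})$, then $\sum_n n^2p\exp(-nh^3)<\infty$. By \eqref{key} and the Borel--Cantelli lemma, $\max_{k\le p}|\wh\omega_k-\omega_k|\to0$ almost surely. The claim now follows from Theorem \ref{th1}. \qed

\begin{thebibliography}{99}

\bibitem[Fan and Lv(2008)]{fanlv}
Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\em Journal of the Royal Statistical Society: Series B}, 70(5):849--911.

\bibitem[Gy\"orfi et~al.(2002)]{gkkw}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). {\em A Distribution-Free Theory of Nonparametric Regression}. Springer, New York.

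\bibitem[Hall and Miller(2009)]{hm}
Hall, P. and Miller, H. (2009). Using generalized correlation to effect variable selection in very high dimensional problems. {\em Journal of Computational and Graphical Statistics}, 18(3):533--550.

\bibitem[Klusowski and Tian(2020)]{kt}
Klusowski, J.~M. and Tian, P.~M. (2020). Nonparametric variable screening with optimal decision stumps. arXiv:2011.02683.

\bibitem[Li et~al.(2012)]{li2012}
Li, R., Zhong, W., and Zhu, L. (2012). Feature screening via distance correlation learning. {\em Journal of the American Statistical Association}, 107(499):1129--1139.

\bibitem[Liu et~al.(2014)]{liu2014}
Liu, J., Li, R., and Wu, R. (2014). Feature selection for varying coefficient models with ultrahigh-dimensional covariates. {\em Journal of the American Statistical Association}, 109(505):266--274.

\bibitem[McDiarmid(1989)]{mcd}
McDiarmid, C. (1989). On the method of bounded differences. In {\em Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press.

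\bibitem[Xia(2021)]{xia}
Xia, X. (2021). A robust partial correlation-based screening approach. arXiv:2107.11538.

\bibitem[Zhou et~al.(2018)]{zhou}
Zhou, Y., Liu, J., Hao, Z., and Zhu, L. (2018). Model-free conditional feature screening with exposure variables. arXiv:1804.03637.

\bibitem[Zhu et~al.(2011)]{zhu2011}
Zhu, L.~P., Li, L., Li, R., and Zhu, L.~X. (2011). Model-free feature screening for ultrahigh-dimensional data. {\em Journal of the American Statistical Association}, 106(496):1464--1475.

\bibitem[Zhu(1993)]{zhu1993}
Zhu, L.~X. (1993). Convergence rates of the empirical processes indexed by the classes of functions with applications. {\em Journal of Systems Science and Mathematical Sciences}, 13(1):33--41.

\bibitem[Zhu and Fang(1996)]{zhufang}
Zhu, L.~X. and Fang, K.~T. (1996). Asymptotics for kernel estimate of sliced inverse regression. {\em The Annals of Statistics}, 24(3):1053--1068.

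\end{thebibliography}
\end{document}
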